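# Doubly logarithmic dependence on the accuracy for proximal-stabilized semidefinite sub-problems

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper studies the sub-problems generated by the primal–dual proximal point method for Semidefinite Programming (SDP). In exact arithmetic, each of them is solved to relative accuracy $\varepsilon$ with $O(n^{3/2}\ln(2n\kappa)+n\ln\ln(1/\varepsilon))$ Newton systems and matrix square roots. Here $n$ is the order of the matrices and $\kappa$ is a condition number independent of the right-hand side, the cost matrix and the proximal centre. Neither strict complementarity nor nondegeneracy is assumed. The proof shows that, outside at most $n$ windows of bounded logarithmic length, the regularized central path is holomorphic and almost affine in the square root of the barrier parameter. As a consequence, for rational data, deciding exactly the sign of an entry of a proximal point is polynomial-time equivalent to PosSLP, the sign problem for integer arithmetic circuits.

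**Keywords** Semidefinite programming · Interior point method · Primal–dual regularization · Central path · Arithmetic complexity

**Mathematics Subject Classification** 90C22 · 90C51 · 90C60 · 68Q25

## 1 Introduction

Interior Point Methods (IPMs) for SDP come with two kinds of guarantees. The global ones are polynomial in the dimension and proportional to $\ln(1/\varepsilon)$ [15]. The local ones promise that the number of correct digits eventually grows geometrically, but do not bound the waiting time by a polynomial. This work shows that, for primal–dual regularized problems, the two can be merged into one worst-case bound.

### 1.1 Motivations and problem statement

Consider the minimization of $\frac h2X\bullet X+C\bullet X$ subject to $\mathscr AX=\mathbf b$ and $X\succeq0$, where $h\ge0$. The method of Cipolla and Gondzio [8] fixes $\rho,\delta>0$ and applies an IPM to a sequence of sub-problems

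$$
\begin{aligned}
\min_{X,\mathbf y}\ &\tfrac h2X\bullet X+C\bullet X+\tfrac\rho2\|X-X_k\|^2+\tfrac\delta2\|\mathbf y\|^2\\
\text{s.t. }&\mathscr AX+\delta(\mathbf y-\mathbf y_k)=\mathbf b,\qquad X\succeq0 .
\end{aligned}\tag{RP}
$$

Eliminating $\mathbf y$ and dividing by $h+\rho$ turns (RP) into

$$
\min_{X\succeq0}\ \varphi(X):=\tfrac12X\bullet\mathscr MX+Q\bullet X,\tag{1}
$$

where

$$
\mathscr M=\mathscr I+\frac{\mathscr A^T\mathscr A}{(h+\rho)\delta},\qquad
Q=\frac{C-\rho X_k-\mathscr A^T(\mathbf y_k+\mathbf b/\delta)}{h+\rho}.
$$

We have $\mathscr I\preceq\mathscr M\preceq\kappa\mathscr I$ for any $\kappa\ge1+\|\mathscr A\|^2/((h+\rho)\delta)$. Our upper bounds use no other property of the self-adjoint operator $\mathscr M$.

The complexity bound given in [8] for (RP) is $O(n^2\ln(1/\varepsilon))$, while the discussion of hot starts in [8, Sect. 4] appeals to the fast final convergence of IPMs. This suggests the following question.

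*Does regularization turn fast final convergence into a worst-case property? That is, can (RP) be solved with a number of Newton steps polynomial in $n$, $\ln\kappa$ and $\ln\ln(1/\varepsilon)$, uniformly in $\mathbf b$, $C$ and $(X_k,\mathbf y_k)$?*

The difficulty is that a local analysis depends on the smallest positive eigenvalue of the primal–dual solution. This eigenvalue can be doubly exponentially small in $n$ even when $\kappa$ is bounded (Remark 2).

### 1.2 Contribution and related literature

The answer is affirmative. We prove three results.

1. Let $t$ be the square root of the barrier parameter. The central path of (1) is holomorphic and almost affine in $t$, except when $t$ is within a factor $(2n\kappa)^{O(1)}$ of a positive eigenvalue of the primal–dual solution (Theorem 1). In particular, it is always analytic at $t=0$.
2. An IPM which knows nothing about these eigenvalues reaches $\|X-X^*\|\le\varepsilon\|Q\|$ with $O(n^{3/2}\ln(2n\kappa)+n\ln\ln(1/\varepsilon))$ Newton systems and matrix square roots (Theorem 2).
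3. For rational data, signs of entries and the rank of $X^*$ can be found exactly with polynomially many rational operations and comparisons. The sign problem is equivalent to PosSLP (Theorem 3).

These results concern a single sub-problem and do not bound the number of outer proximal iterations. They assume exact linear solves and count arithmetic operations rather than bits.

The standard global bound for (1) is of order $\sqrt n\ln(1/\varepsilon)$ [15]. Superlinear convergence of IPMs is known under strict complementarity [12], and smoothing Newton methods converge quadratically under a nonsingularity condition [20]. The central path of a strictly feasible linear SDP is analytic at its end point under strict complementarity [10]. In general, analyticity is restored by taking a root of the barrier parameter, whose order has an exponential upper bound [3]. Such reparametrizations were recently used in [13] to obtain local superlinear convergence, without a uniform bound on the corrector steps. To the best of our knowledge, no bound polynomial in $n$, $\ln\kappa$ and $\ln\ln(1/\varepsilon)$ was known for (1).

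Several ideas are borrowed. The division of a central path into a few curved parts and long, almost straight ones is due to Vavasis and Ye [22] for linear programming; see also [1]. The square root parametrization comes from linear complementarity problems [18, 19]. Rescaling blocks before applying the implicit function theorem is the technique of [10, 11, 18]. A global doubly logarithmic bound for a class of one-dimensional equations is in [23]. Our main new ingredient is an estimate valid in every spectral gap of the solution, with constants independent of the eigenvalues on either side.

Concerning exact computation, general SDP feasibility is PosSLP-hard [21]. In the real-number model it lies in $\mathrm{NP}\cap\mathrm{coNP}$ [17], and it needs only polynomially many operations when $n$ or the number of constraints is fixed [16]. The combination of Newton's method with root separation used in Sect. 6 follows [2, 9].

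### 1.3 Notation

$\mathscr S^n$ is the space of real symmetric matrices, $X\bullet Y=\operatorname{tr}(X^TY)$, and $\Pi_+$ is the projection onto the positive semidefinite cone. The symbol $\|\cdot\|$ denotes the Frobenius norm of real or complex matrices, the Euclidean norm of vectors, and the induced norm of operators. We write $U_{IJ}$ for the block with rows in $I$ and columns in $J$. Throughout,

$$
\nu:=\kappa\sqrt n,\qquad \Gamma:=8\kappa\lceil\sqrt n\,\rceil\ge8\nu,\qquad \sigma_0:=\Gamma^{-6}.
$$

All constants hidden in $O(\cdot)$ are absolute. We assume $Q\ne0$, since otherwise $X^*=0$.

## 2 Computational framework

### 2.1 The regularized central path

Let $S(X):=\mathscr MX+Q$. The unique solution $X^*$ of (1) and $S^*:=S(X^*)$ satisfy $X^*,S^*\succeq0$ and $X^*S^*=0$. For $t>0$, let $X(t)$ be the minimizer of

$$
f_t(X):=t^{-2}\varphi(X)-\ln\det X .
$$

It is characterized by $X\succ0$ and $S(X)=t^2X^{-1}$, so the usual barrier parameter is $\mu=t^2$.

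**Lemma 1** *We have $\|X^*\|\le\|Q\|$ and $\|X(t)-X^*\|\le\sqrt n\,t$.*

*Proof* The first bound follows from $0=X^*\bullet S^*\ge\|X^*\|^2-\|Q\|\|X^*\|$. For the second,
$$\|X(t)-X^*\|^2\le(X(t)-X^*)\bullet(t^2X(t)^{-1}-S^*)\le nt^2.\qquad\square$$

### 2.2 Newton steps

For fixed $t$, put $\mathscr H_X:=\nabla^2f_t(X)$ and $\|H\|_X^2:=H\bullet\mathscr H_XH$, and let $\|\cdot\|_X^*$ be the dual norm. Since $\mathscr H_XH=t^{-2}\mathscr MH+X^{-1}HX^{-1}$,

$$
\|H\|\le t\|H\|_X,\qquad \|G\|_X^*\le\min\{t\|G\|,\ \|X^{1/2}GX^{1/2}\|\}.\tag{2}
$$

The Newton decrement is $\theta(X,t):=\|\nabla f_t(X)\|_X^*$.

A *Newton system* is a linear system with operator $\mathscr H_X$. Up to a scalar, this operator is $\Theta^{-1}+(h+\rho)\mathscr I+\mathscr A^T\mathscr A/\delta$, where $\Theta H=WHW$ and $W=X/(t\sqrt{h+\rho})$. Such a system therefore reduces to the regularized normal equations of [8].

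We use the following standard facts, which hold for the sum of any convex quadratic and $-\ln\det X$.

**Proposition 1** ([14, Theorems 4.1.5, 4.1.6, 4.1.13, 4.1.14]) *Let $X\succ0$ and $\theta=\theta(X,t)$.*

1. *If $\varrho:=\|Y-X\|_X<1$, then $Y\succ0$ and $(1-\varrho)^2\mathscr H_X\preceq\mathscr H_Y\preceq(1-\varrho)^{-2}\mathscr H_X$.*
2. *If $\theta<1$, then $\|X-X(t)\|_X\le\theta/(1-\theta)$.*
3. *If $\theta\le1/4$, a full Newton step gives a positive definite point with decrement at most $2\theta^2$.*

**Lemma 2** *Each of the following tasks takes $O(\sqrt n\ln\Gamma)$ Newton steps:*

1. *given $X$ with $\theta(X,t)\le1/8$, find $X'$ with $\theta(X',\sigma_0t)\le\sigma_0$;*
2. *given $t_0\ge\|Q\|$, find $X$ with $\theta(X,t_0)\le\sigma_0$.*

*Proof* Let $\gamma=1/(20\lceil\sqrt n\,\rceil)$.

*Item 1.* For $(1-\gamma)t\le t'\le t$, put $q=(t/t')^2\le1+2.2\gamma$. Then $\nabla f_{t'}=q\nabla f_t+(q-1)X^{-1}$ and $\nabla^2f_{t'}\succeq\nabla^2f_t$. By (2),
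$$\theta(X,t')\le q/8+(q-1)\sqrt n\le1/4,$$
and one Newton step restores the bound $1/8$. We repeat this until $\sigma_0t$ is reached, and finish with $O(\ln\ln\Gamma)$ Newton steps.

*Item 2.* For $s\in[0,1]$, let $f^s$ be $f_{t_0}$ with $\varphi$ replaced by $(1-s)\|X\|^2/2+s\varphi$. In the Newton systems this replaces $\delta$ by $\delta/s$. The Hessian increases with $s$, and (2) remains valid. At $X=t_0I$ the decrement is at most $s\nu$, so we start from $s=1/\Gamma$.

The minimizer $Y$ of $f^s$ satisfies $Y\bullet\nabla f^s(Y)=0$. Hence $\|Y\|^2\le nt_0^2+t_0\|Y\|$ and $\|Y\|\le(\sqrt n+1)t_0$. At any $X$ with decrement at most $1/8$, the gradient $\nabla f^0(X)=X/t_0^2-X^{-1}$ thus has dual norm at most $4\sqrt n$.

Since $\nabla f^{qs}=q\nabla f^s-(q-1)\nabla f^0$, multiplying $s$ by $q\in[1,1+\gamma/2]$ leaves the decrement below $1/4$. We proceed as in Item 1 until $s=1$. $\square$

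## 3 Extrapolated IPM for proximal point evaluations

The method adds two operations to the short steps of Lemma 2. The first computes the approximate tangent

$$
D(X,t):=\tfrac2t\,\mathscr H_X^{-1}X^{-1}.
$$

Differentiating $S(X(t))=t^2X(t)^{-1}$ gives $D(X(t),t)=X'(t)$.

The second returns an arbitrary symmetric matrix to the interior of the cone:

$$
\mathscr C(X,t):=Z+(Z^2+t^2I)^{1/2},\qquad Z=\tfrac12(X-S(X)).
$$

This is the usual smoothed projection [7]. For $t=0$, the difference $X-\mathscr C(X,0)$ is the natural residual of (1).

> **Algorithm 1: Extrapolated IPM for problem (1)**
>
> **Input:** $t_0\ge\|Q\|$ and $\varepsilon\in(0,1/4]$.
>
> **Initialization:** set $t=t_0$, $\sigma=\sigma_0$, and find $X$ with $\theta(X,t)\le\sigma_0$ by Lemma 2.
>
> **While** $\Gamma t>\varepsilon t_0$:
>
> 1. Update $X$ by two Newton steps for $f_t$.
> 2. Set $\hat X=X-(1-\sigma)tD(X,t)$ and $\tilde X=\mathscr C(\hat X,\sigma t)$.
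> 3. If $\theta(\tilde X,\sigma t)\le\sigma^2$, *accept*: $(X,t,\sigma)\leftarrow(\tilde X,\sigma t,\sigma^2)$.
> 4. Otherwise, if $\sigma<\sigma_0$, *backtrack*: $\sigma\leftarrow\sqrt\sigma$.
> 5. Otherwise, perform a *short phase*: use Lemma 2 to obtain $\theta(X,\sigma_0t)\le\sigma_0$, and set $t\leftarrow\sigma_0t$.

Every iteration starts with $\theta(X,t)\le\sigma\le\sigma_0$. Apart from a short phase, it uses four Newton systems and one matrix square root.

**Lemma 3** *If $\theta=\theta(X,t)\le1/8$, then*
$$\|X-X(t)\|+t\|D(X,t)-X'(t)\|\le12\sqrt n\,\theta t .$$

*Proof* Let $Y=X(t)$ and $\varrho=\|Y-X\|_X\le8\theta/7\le1/7$. Since $\|X^{-1/2}YX^{-1/2}-I\|\le\varrho$, (2) gives
$$\|X^{-1}-Y^{-1}\|_X^*\le\frac{\varrho}{1-\varrho},\qquad\|Y^{-1}\|_X^*\le\frac{\sqrt n}{1-\varrho}.$$
By (2) and Proposition 1,
$$
\begin{aligned}
\|D(X,t)-X'(t)\|&\le2\|\mathscr H_X^{-1}(X^{-1}-Y^{-1})\|_X+2\|(\mathscr H_X^{-1}-\mathscr H_Y^{-1})Y^{-1}\|_X\\
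&\le\frac{2\varrho+2((1-\varrho)^{-2}-1)\sqrt n}{1-\varrho}\le9\sqrt n\,\varrho .
\end{aligned}
$$
The claim follows because $\|X-Y\|\le t\varrho$. $\square$

**Lemma 4** *For all $\hat X\in\mathscr S^n$ and $t>0$, the matrix $\tilde X=\mathscr C(\hat X,t)$ is positive definite and*
$$\theta(\tilde X,t)\le\kappa^2\|\hat X-X(t)\|/t .$$

*Proof* The functions $g_\pm(z)=\sqrt{z^2+t^2}\pm z$ are positive and 2-Lipschitz, and $g_+g_-=t^2$. They are also 2-Lipschitz on $\mathscr S^n$. Indeed, if $Z,Z'$ have orthonormal eigenpairs $(z_i,\mathbf u_i)$ and $(z_j',\mathbf v_j)$, then
$$\|g(Z)-g(Z')\|^2=\sum_{i,j}(g(z_i)-g(z'_j))^2(\mathbf u_i^T\mathbf v_j)^2 .$$

The map $\hat X\mapsto Z$ is $\frac{\kappa-1}2$-Lipschitz. Hence $t^2\nabla f_t(\tilde X)=S(g_+(Z))-g_-(Z)$ is a $(\kappa^2-1)$-Lipschitz function of $\hat X$. It vanishes at $\hat X=X(t)$, and (2) concludes the proof. $\square$

Thus a prediction only has to be accurate in the Frobenius norm, however ill-conditioned $X(t)$ may be.

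## 4 Analyticity of the regularized central path

We now show that such predictions are available inside every gap in the spectrum of $X^*+S^*$.

**Theorem 1** *Let $0\le\alpha<\beta\le\infty$, and suppose that $X^*+S^*$ has no eigenvalue in $(\alpha,\beta)$. Then $X(t)$ extends holomorphically to the annulus*
$$\Omega=\{t\in\mathbb C:\ \Gamma^5\alpha<|t|<\beta/\Gamma^5\},$$
*and there is $U_0\in\mathscr S^n$ such that*
$$\|X(t)-X^*-tU_0\|\le\Gamma^3\left(\alpha+|t|^2/\beta\right)\quad\text{for all }t\in\Omega.\tag{3}$$

*Proof* Choose an orthonormal basis in which $X^*$ and $S^*$ are diagonal. Let $B=\{i:X^*_{ii}\ge\beta\}$ and $N=\{i:S^*_{ii}\ge\beta\}$, and let $T$ contain the remaining indices. Setting the diagonal entries in $T$ to zero gives $\bar X=\operatorname{diag}(\bar x_i)$ and $\bar S=\operatorname{diag}(\bar s_i)$. With $E:=S(\bar X)-\bar S$, we have
$$\|\bar X-X^*\|\le\sqrt n\,\alpha,\qquad\|E\|\le2\nu\alpha .$$

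*Step 1: rescaled equations.* Write $X=\bar X+tU$. Then $S:=S(X)=\bar S+tV$ with $V=\mathscr MU+E/t$. Put $P(U,V)=UV+VU-2I$. For $t\ne0$, the equation $XS+SX=2t^2I$ reads
$$(\bar s_i+\bar s_j)U_{ij}+(\bar x_i+\bar x_j)V_{ij}+tP(U,V)_{ij}=0 .$$

For $(i,j)\notin T\times T$, let
$$d_{ij}=\bar x_i+\bar x_j+\bar s_i+\bar s_j\ge\beta,\qquad\omega_{ij}=(\bar s_i+\bar s_j)/d_{ij}\in[0,1],$$
and define
$$\Phi(U,V)_{ij}=\omega_{ij}U_{ij}+(1-\omega_{ij})V_{ij},\qquad\Psi(U,V)_{ij}=P(U,V)_{ij}/d_{ij}.$$
On $T\times T$, define $\Phi=P$ and $\Psi=0$. The equation becomes
$$\Phi(U,V)+t\Psi(U,V)=0,\qquad V=\mathscr MU+E/t.\tag{4}$$
We treat it as a perturbation of $F(U):=\Phi(U,\mathscr MU)=0$.

*Step 2: a zero of $F$.* Let $U_0$ minimize the strongly convex function
$$\tfrac12U\bullet\mathscr MU+\tfrac12\sum_{\omega_{ij}<1}\frac{\omega_{ij}}{1-\omega_{ij}}U_{ij}^2-\ln\det U_{TT}$$
over the symmetric $U$ with $U_{TT}\succ0$ and $U_{ij}=0$ whenever $\omega_{ij}=1$. Put $V_0=\mathscr MU_0$.

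The optimality conditions state that $F(U_0)$ vanishes outside $T\times T$ and that $(V_0)_{TT}=(U_0)_{TT}^{-1}$. Since $\omega=1$ on $N\times T$ and $\omega=0$ on $B\times T$,
$$(U_0)_{NT}=0,\qquad(V_0)_{BT}=0.\tag{5}$$
Therefore $(U_0V_0)_{TT}=I$ and $F(U_0)=0$.

Outside $T\times T$ we have $(U_0)_{ij}(V_0)_{ij}\le0$, so $U_0\bullet\mathscr MU_0\le|T|\le n$. It follows that $\|U_0\|\le\sqrt n$ and $\|V_0\|\le\sqrt{\kappa n}$.

*Step 3: the Jacobian $J=F'(U_0)$ satisfies $\|J^{-1}\|\le3\nu$.* An orthogonal change of the coordinates in $T$ preserves $\bar X$, $\bar S$ and the form of $\Phi$. We may thus assume $(U_0)_{TT}=\operatorname{diag}(u_i)$.

Let $H\in\mathscr S^n$, $K=\mathscr MH$ and $R=JH$. Outside $T\times T$,
$$R_{ij}=\omega_{ij}H_{ij}+(1-\omega_{ij})K_{ij}.$$
In particular $H_{TN}=R_{TN}$ and $K_{TB}=R_{TB}$. By (5), for $i,j\in T$,
$$(u_i^{-1}+u_j^{-1})H_{ij}+(u_i+u_j)K_{ij}=(R_{TT}-G-G^T)_{ij},$$
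where $G=R_{TN}(V_0)_{NT}+R_{TB}(U_0)_{BT}$ has norm at most $\sqrt{\kappa n}\|R\|$. The two coefficients on the left sum to at least 4.

Consequently there is a matrix $\tilde R$, with $\|\tilde R\|\le\frac32\sqrt{\kappa n}\|R\|$, such that every $\tilde R_{ij}$ is a convex combination of $H_{ij}$ and $K_{ij}$. If $H_{ij}K_{ij}>0$, the smaller of $|H_{ij}|$ and $|K_{ij}|$ is at most $|\tilde R_{ij}|$. Summing over all entries,
$$H\bullet K\le\|\tilde R\|\,(\|H\|^2+\|K\|^2)^{1/2}\le\|\tilde R\|\,(2\kappa\,H\bullet K)^{1/2}.$$
Hence $\|H\|\le(H\bullet K)^{1/2}\le3\nu\|R\|$. Separating real and imaginary parts gives the same bound for complex symmetric $H$.

*Step 4: contraction.* Fix $t\in\Omega$ and put
$$\eta=\frac{\alpha}{|t|}+\frac{|t|}{\beta}<\frac1{16384\,\nu^5},\qquad r=\frac1{48\nu^2}.$$
Let $U=U_0+H$, with $H$ complex symmetric and $\|H\|\le r$. Then $\|E/t\|\le2\nu\eta\le1/2$, $\|U\|\le2\sqrt n$ and $\|V\|\le2\nu$.

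Equation (4) is $JH+\mathscr R(H)=0$, where $\mathscr R$ is the sum of the following three terms.

| Term | Bound on the norm at $H=0$ | Lipschitz bound on $\lVert H\rVert\le r$ |
|---|---|---|
| the $TT$ block of $H(\mathscr MH)+(\mathscr MH)H$ | $0$ | $4\kappa r$ |
| $\Phi(U,V)-\Phi(U,\mathscr MU)$ | $10\nu^2\eta$ | $4\nu\eta$ |
| $t\Psi(U,V)$ | $10\nu^2\eta$ | $8\nu\eta$ |

The map $H\mapsto-J^{-1}\mathscr R(H)$ has Lipschitz constant at most $\frac14+36\nu^2\eta\le\frac12$. Its value at $0$ has norm at most $60\nu^3\eta\le r/2$. It therefore has a unique fixed point $H(t)$ in the ball, and $\|H(t)\|\le120\nu^3\eta$.

The fixed-point iterates started at $0$ are holomorphic in $t$, real for real $t$, and uniformly convergent on $\Omega$. Thus $X=\bar X+t(U_0+H(t))$ is holomorphic on $\Omega$ and satisfies the bound in (3).

*Step 5: identification.* Let $t\in\Omega$ be positive, and consider $X+S=\bar X+\bar S+t(U+V)$. Since $(U_0+V_0)_{TT}\succeq2I$, its $TT$ block is at least $tI$. The complementary diagonal block is at least $(\beta-4\nu t)I$, and the off-diagonal block has norm at most $4\nu t$. As $\beta>20\nu^2t$, we obtain $X+S\succ0$.

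With $Z=(X-S)/2$, the equation $XS+SX=2t^2I$ says that $((X+S)/2)^2=Z^2+t^2I$. Hence $X=g_+(Z)\succ0$ and $S=g_-(Z)=t^2X^{-1}$. So $X$ is the central point $X(t)$. $\square$

**Corollary 1** *The central path of (1) is analytic in $\sqrt\mu$ at $\mu=0$. It is analytic in $\mu$ there if and only if $X^*+S^*\succ0$.*

*Proof* Take $\alpha=0$, and let $\beta$ be the smallest positive eigenvalue of $X^*+S^*$. By (3), the singularity at $0$ is removable and $X'(0)=U_0$. If $T\neq\emptyset$, then $U_0\ne0$, so the path is not analytic in $t^2$.

If $T=\emptyset$, then $U_0=0$ and (4) is invariant under $(U,t)\mapsto(-U,-t)$. By uniqueness of the fixed point, $X(t)$ is even. $\square$

## 5 Convergence and complexity

**Lemma 5** *If $X^*+S^*$ has no eigenvalue in $(\sigma^4t,\ t/\sigma^4)$, then Line 2 of Algorithm 1 gives $\theta(\tilde X,\sigma t)\le\sigma^2/16$. In particular, the step is accepted.*

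*Proof* Apply Theorem 1 with $\alpha=\sigma^4t$ and $\beta=t/\sigma^4$. The annulus contains $\sigma t$ and the disc $|z-t|\le t/2$. Let $e(z)=X(z)-X^*-zU_0$ and $c=\Gamma^3\sigma^4t$.

By (3), $\|e(t)\|$ and $\|e(\sigma t)\|$ are at most $2c$, and $\|e\|\le\frac{13}4c$ on the disc. Cauchy's estimate gives $t\|e'(t)\|\le\frac{13}2c$. Therefore
$$\|X(\sigma t)-X(t)+(1-\sigma)tX'(t)\|\le11c\le2\Gamma^4\sigma^4t .$$

After Line 1 we have $\theta(X,t)\le8\sigma^4$, so Lemma 3 yields $\|\hat X-X(\sigma t)\|\le3\Gamma^4\sigma^4t$. By Lemma 4 and $\kappa\le\Gamma/8$,
$$\theta(\tilde X,\sigma t)\le\tfrac3{64}\Gamma^6\sigma^3\le\sigma^2/16.\qquad\square$$

**Definition 1** Let $\chi$ be the least number of intervals of the form $[s,\Gamma s]$, $s>0$, which cover the positive eigenvalues of $X^*+S^*$. Clearly $1\le\chi\le n$.

**Theorem 2** *In exact arithmetic, Algorithm 1 returns $X\succ0$ with $\|X-X^*\|\le\varepsilon t_0$. The number of Newton systems and matrix square roots is*
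$$O\!\left(\chi\left(\sqrt n\,\ln(2n\kappa)+\ln\ln\tfrac1\varepsilon\right)\right)\subseteq O\!\left(n^{3/2}\ln(2n\kappa)+n\ln\ln\tfrac1\varepsilon\right).$$
*It is also $O(\sqrt n\ln(n\kappa/\varepsilon))$.*

*Proof* At termination, Lemma 1, Proposition 1 and (2) give $\|X-X^*\|\le2\sqrt n\,t\le\varepsilon t_0$.

To count the iterations, write $t=t_0\sigma_0^x$ and $\sigma=\sigma_0^\ell$. The integers $(x,\ell)$ start from $(0,1)$ and change as follows:

- an acceptance gives $(x+\ell,2\ell)$;
- a backtrack gives $(x,\ell/2)$;
- a short phase, which requires $\ell=1$, gives $(x+1,1)$.

The algorithm stops when $x\ge L:=\lceil\ln(\Gamma/\varepsilon)/(6\ln\Gamma)\rceil$.

Write the left end points of the intervals in Definition 1 as $t_0\sigma_0^{p_1},\dots,t_0\sigma_0^{p_\chi}$. Let $g(x)$ be the distance from $x$ to $\{0,p_1,\dots,p_\chi\}$. By Lemma 5, a step which is not accepted has $g(x)<4\ell+1/6<5\ell$. Since $g$ is 1-Lipschitz, each of the three updates preserves the inequality
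$$g(x)\le10\ell,\tag{6}$$
which holds initially.

Short phases occur at distinct integers $x\in[0,L)$ with $g(x)<5$. There are at most $\min\{10(\chi+1),L\}$ of them.

For an accepted step, (6) gives $1+g\le12\ell$ on $[x,x+\ell]$. The integral of $1/(1+g)$ over this interval is thus at least $1/12$. These intervals do not overlap, and all but possibly the last lie in $[0,L]$.

Now $[0,L]$ splits into at most $2\chi+2$ intervals on which $g$ has constant slope $\pm1$. One of length $l$ contributes at most $\ln(1+l)$ to the integral. By concavity, the number of acceptances is at most
$$1+12(2\chi+2)\ln\left(1+\frac L{2\chi+2}\right).$$

Since $\ell\ge1$ throughout, there are no more backtracks than acceptances. By Lemma 2, the total cost is
$$O\big(\min\{\chi,L\}\sqrt n\ln\Gamma+\chi\ln(1+L/\chi)\big).$$
The first bound follows from $L\le2+\ln(1/\varepsilon)$. The last follows from $\chi\ln(1+L/\chi)\le L$ and $L\ln\Gamma=O(\ln(\Gamma/\varepsilon))$. $\square$

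## 6 On the exact computation of proximal points

In this section the data of (RP), including $h$, $\rho$ and $\delta$, are rational. We compute $\kappa$ from the Frobenius norm of $\mathscr A$ and take $t_0=\sum_{i,j}|Q_{ij}|$. A *rational operation* is an addition, subtraction, multiplication, division or comparison.

**Lemma 6** *A point with $\|X-X^*\|\le\varepsilon t_0$ can be computed with a number of rational operations polynomial in the dimensions of (RP), $\ln\kappa$ and $\ln\ln(1/\varepsilon)$.*

*Proof* The value $\theta^2$ is rational, and $\sqrt\sigma$ in Line 4 is an earlier value of $\sigma$. Only the square root of $G=Z^2+(\sigma t)^2I$ in Line 2 needs attention.

Replace $\tilde X$ by any symmetric $Y$ with $\varrho=\|Y-\tilde X\|_{\tilde X}\le\sigma^2/4$. Then $Y\succ0$, and integrating the Hessian bound in Proposition 1 gives
$$\theta(Y,\sigma t)\le\frac{\theta(\tilde X,\sigma t)+\varrho/(1-\varrho)}{1-\varrho}.$$
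Under the hypothesis of Lemma 5 this is at most $\sigma^2$, so the proof of Theorem 2 is unchanged.

The three updates in that proof preserve $\ell\le x+1$. Hence $\sigma$ and $\sigma t/t_0$ are at least $\sigma_0^{2L}$ in Line 2. Lemma 1 and $\|D(X,t)\|\le2\sqrt n$ give $\|Z\|\le\Gamma t_0$, and so $\tilde X\succeq(\sigma t)^2I/(3\Gamma t_0)$. Thus $G$ has condition number $\Gamma^{O(L)}$, and relative accuracy $\Gamma^{-O(L)}$ in $G^{1/2}$ suffices.

We use a scaled Newton iteration (cf. [6]), started at $P=\sigma tI$. Suppose the spectrum of $PG^{-1/2}$ lies in $[1/w,w]$, with $w=2^{2^j}$ and $j\ge1$. After the rational update
$$P\leftarrow(P+GP^{-1})/(2\sqrt w),$$
it lies in $[1/\sqrt w,\sqrt w]$. Once $w=2$, the unscaled iteration converges quadratically. In total, $O(\ln\ln(\Gamma/\varepsilon))$ inversions suffice for each square root. $\square$

**Remark 1** At least $\Omega(\ln\ln(1/\varepsilon))$ rational operations on the data are necessary. For $\mathscr M=\mathscr I$ and $Q=-\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$, we have $\operatorname{tr}X^*=\sqrt2$. A rational $\varepsilon$-approximation of $\sqrt2$ has $\Omega(\ln(1/\varepsilon))$ bits, and one operation increases the largest bit length by at most a constant factor.

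A *straight-line program* is a sequence of additions, subtractions and multiplications, starting from $1$ and possibly some variables. PosSLP [2] asks whether a program without variables computes a positive integer. Let PROXSIGN be the following problem: given the data of (RP) in binary and a straight-line program for a polynomial $\pi$ in the entries of $X$, decide whether $\pi(X^*)>0$.

**Theorem 3** *PROXSIGN and PosSLP are equivalent under polynomial-time Turing reductions. More precisely:*

1. *PROXSIGN can be decided, and the ranks of $X^*$ and $S^*$ computed, with a number of rational operations polynomial in the input length.*
2. *PosSLP reduces to deciding the sign of one entry of $X^*$, even when $h=0$, $\rho=\delta=1$, $(X_k,\mathbf y_k)=0$ and $\|\mathscr A\|\le2$.*

*Proof of Item 1.* Let $\Lambda$ be the input length. Use the equations $X=YY^T$, $S(X)=RR^T$ and $X\bullet S(X)=0$, together with one equation per instruction of the program. They define the singleton $\{\pi(X^*)\}$ by an existential formula with $\Lambda^{O(1)}$ variables and quadratic equations.

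Quantifier elimination [4, Theorem 14.16] describes this set by sign conditions on univariate integer polynomials, with degrees and coefficient bit lengths at most $2^{\Lambda^{O(1)}}$. Some nonzero polynomial among them vanishes at $\pi(X^*)$, since the set contains no interval. Cauchy's root bound gives
$$\pi(X^*)=0\quad\text{or}\quad|\pi(X^*)|\ge2^{-2^{\Lambda^{O(1)}}}.$$

On the ball $\|X\|\le2t_0$, the Lipschitz constant of $\pi$ is at most $2^{2^{\Lambda^{O(1)}}}$. The sign is therefore determined by an approximation with $\ln\ln(1/\varepsilon)=\Lambda^{O(1)}$. Lemma 6 provides one, since $\ln\kappa=\Lambda^{O(1)}$ and $\varepsilon$ is obtained by repeated squaring.

The ranks are read from the signs of the coefficients of the characteristic polynomials, which have programs of polynomial length [5]. Finally, numerators and denominators can be stored as straight-line programs, so that each comparison becomes a PosSLP query [2].

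*Proof of Item 2.* Let a program compute $g_0=1,g_1,\dots,g_q$. Replacing the output $g$ by $2g-1$, we may assume $g_q\ne0$.

*A layered system.* We construct integers $v_j$, arranged in layers, such that the root has value 1 and every other node satisfies
$$v_j=\sum_ic_{ji}v_i^2,\qquad c_{ji}\in\mathbb Z,\qquad\sum_i|c_{ji}|\le8,\tag{7}$$
where $i$ ranges over the preceding layer.

Layers $0,\dots,p$ have one node each, of value 1; the number $p$ is chosen below. For $1\le l\le q+1$, layer $p+l$ contains the numbers $a_l(g_i\pm g_j)$ for $0\le i,j<l$, where $a_1=1$ and $a_{l+1}=4a_l^2$. Differences of their squares give all $a_{l+1}g_ig_j$, including $a_{l+1}g_i$. This yields (7) for the next layer. The last layer contains the output node, of value $2a_{q+1}g_q$.

*The sub-problem.* Let $m$ be the number of nodes and $\tau=\tau_0/m$, where $\tau_0\le1/16$ is a small rational constant. Give node $j$ a $2\times2$ diagonal block of $X$, with off-diagonal entry $x_j$ and last diagonal entry $w_j$. Let $C$ have the diagonal blocks $\operatorname{diag}(-1,1)$, and put
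$$(\mathscr AX)_j=2x_j-\tau\sum_ic_{ji}w_i .$$
Let $b_j=\tau$ at the root and $b_j=0$ elsewhere. Then $\|\mathscr A\|\le\sqrt2+8\tau_0\le2$.

The solution satisfies $\mathbf y=\mathbf b-\mathscr AX^*$ and $X^*=\Pi_+(\mathscr A^T\mathbf y-C)$. Since $\mathscr A\Pi_+(-C)=0$, monotonicity of $\Pi_+$ gives $\mathbf y^T\mathscr AX^*\ge0$. Hence $\|\mathbf y\|\le\tau$.

Block $j$ of $\mathscr A^T\mathbf y-C$ is
$$Z_j=\begin{pmatrix}1&y_j\\y_j&-1-\zeta_j\end{pmatrix},\qquad\zeta_j=\tau\sum_ic_{ij}y_i .$$
Let $Y_l$ be the largest $|y_j|$ in layer $l$, and zero beyond the last layer. For $j$ in layer $l$, we have $\xi_j:=|y_j|+|\zeta_j|\le Y_l+Y_{l+1}\le2\tau$.

The eigenvalues of $Z_j$ are $\lambda_\pm=\pm1+O(\xi_j)$, and $\Pi_+(Z_j)=\lambda_+(Z_j-\lambda_-I)/(\lambda_+-\lambda_-)$ has rank one. Thus
$$x_j=\tfrac12y_j(1+O(\xi_j)),\qquad w_j=\tfrac14y_j^2(1+O(\xi_j)).$$
Substitute these into $y_j+2x_j=b_j+\tau\sum_ic_{ji}w_i$. For sufficiently small $\tau_0$, we obtain $y_j>0$ at the root and, at every other node,
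$$y_j=\frac\tau8\sum_ic_{ji}y_i^2(1+e_{ji}),\qquad e_{ji}=O(\xi_i+\xi_j),\qquad|e_{ji}|\le\tfrac12 .\tag{8}$$
Consequently $Y_{l+1}\le Y_l^2$ and $Y_l\le2^{-2^l}$. Moreover, $y_j>0$ in layers $0,\dots,p$.

*Error propagation.* For $j$ in layer $p+l$, put $\tilde v_j=(\tau y_j/8)/(\tau Y_p/8)^{2^l}$. This equals 1 in layer $p$. In the later layers, (8) gives
$$\tilde v_j=\sum_ic_{ji}\tilde v_i^2(1+e_{ji}),\qquad|e_{ji}|\le e=O(2^{-2^p}).$$
By induction, all $|v_j|$ and $|\tilde v_j|$ are at most $\bar v=12^{2^{q+1}}$. The largest error $\Delta_l$ between $\tilde v$ and $v$ in layer $p+l$ satisfies
$$\Delta_0=0,\qquad\Delta_{l+1}\le16\bar v\Delta_l+8\bar v^2e .$$
Hence $\Delta_{q+1}\le(16\bar v)^{q+2}e$, which is below 1 for a suitable $p=2q+O(1)$.

At the output node, $v_j$ is a nonzero integer. So $\tilde v_j$, $y_j$ and $x_j$ all have the sign of $g_q$. The construction has polynomial size. $\square$

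**Remark 2** Keep only layers $0,\dots,p$, and add to the last constraint a $1\times1$ block $z$ with coefficient 1 and zero cost. The same argument gives $0<z=Y_p\le2^{-2^p}$, with $n=2p+3$ and $\kappa=O(1)$. The disc provided by Corollary 1 then has doubly exponentially small radius, and short steps alone would take exponentially long to enter it. This is why Theorem 1 is needed in every spectral gap.

## 7 Conclusions

Primal–dual regularization confines the difficult part of the central path to at most $n$ windows, located at the eigenvalues of the solution. Extrapolation in $\sqrt\mu$ crosses the rest in a doubly logarithmic number of steps. In exact arithmetic, a proximal sub-problem can therefore be solved at a cost polynomial in its dimensions, $\ln\kappa$ and $\ln\ln(1/\varepsilon)$, and for rational data its exact sign problem is equivalent to PosSLP.

We have not shown that the term $n^{3/2}\ln(2n\kappa)$ is optimal. Inexact linear solves and the floating-point behaviour of Algorithm 1 remain to be studied.
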